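\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\CC}{\mathrm{CC}}

\begin{document}
\title{The Sample--Communication Trade-off\\ of Two-Party Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed learning lets parties with heterogeneous data train one classifier without pooling their examples. With noisy labels, however, it has not been known how much they must communicate, or whether saving communication costs extra data. This paper settles both questions for two parties and randomized protocols, up to logarithmic factors. Suppose that each party has $n$ examples, that the best error in the class is at most $\tau$, and that the excess error must be at most $\epsilon=\tau/\kappa$. Fix $d\ge2$. For halfspaces in $\mathbb{R}^d$, and in the worst case over classes of VC dimension $d$, the optimal communication is $\widetilde\Theta(\kappa+\kappa^{4d/(d+1)}/(n\tau))$, for all $n$ from the centralized sample complexity $\widetilde\Theta(\tau/\epsilon^2)$ upward. In particular, samples and communication can be optimal simultaneously if and only if $d\le3$. Given enough data, error $(1+\alpha)\opt+\epsilon$ costs only $\widetilde O(1/\alpha)$ communication for every VC class. The upper bound comes from an estimate-or-extrapolate (EOE) algorithm, which either evaluates the hypotheses cheaply or turns the discrepancy between the parties' local models into a classifier that is as good as all of them.
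\end{abstract}

\section{Introduction}
Training data are often collected at separate sites that serve different populations. Two resources then limit what can be learned: the number of examples at each site, and the communication between the sites. If some hypothesis labels all the data correctly, these resources do not compete. Distributed boosting reaches error $\epsilon$ with communication logarithmic in $1/\epsilon$~\cite{balcan,daume}.

Much less is known in the agnostic setting, where the goal is to come within $\epsilon$ of the best error $\opt$ in the class. For two parties, Kane, Livni, Moran and Yehudayoff~\cite{kane} prove a lower bound of $\widetilde\Omega(1/\epsilon)$. They also prove an upper bound of $\widetilde O(\epsilon^{-2d/(d+1)})$ for VC dimension $d$, by exchanging $\epsilon$-approximations~\cite{mww,huang}. They leave the correct dependence on $\epsilon$ open, even for half-planes, and they ask for the cost of the relaxed guarantee $c\cdot\opt+\epsilon$. Polylogarithmic communication is known for constant $c>2$~\cite{balcan,chen,filmus}. Filmus, Mehalel and Moran~\cite{filmus} match the best empirical error with communication nearly proportional to the number of misclassified examples. They list the approximation factor, and the relation between communication and generalization, as open directions. For distribution testing it is known that additional samples reduce two-party communication~\cite{andoni}.

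We are not aware of an earlier tight trade-off between samples and communication for agnostic classification with a fixed class. This paper determines that trade-off at every noise level. The communication falls in inverse proportion to the sample size until it reaches a floor of $\tau/\epsilon$. For $d\le3$ the floor is reached at the centralized sample size. For $d\ge4$, reaching it takes polynomially more data.

Our algorithm has each party fit a local model to its own data. If the two models have small discrepancy, then sampling from their difference estimates the errors of many hypotheses cheaply. If the discrepancy is large, then their difference is a direction in which a mixture of good hypotheses can be improved. This second step fails when the discrepancy is mere sampling noise, which is how the sample size enters.

Several ingredients come from other areas. The local models are regularized maximum entropy estimates~\cite{dudik} with a hyperbolic potential~\cite{ghai}, and a set of auxiliary points plays the role of a count sketch~\cite{charikar}. Setting aside a small region of difficult examples is an idea from selective classification~\cite{goldwasser} and active learning~\cite{hanneke}. The lower bound applies a Fisher information argument~\cite{barnes} and the Pythagorean property of transcripts~\cite{baryossef} to a system of ridgelets~\cite{candes}.

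\section{System Model and Problem Formulation}
Let $\cH\subseteq\{0,1\}^{\cX}$ be a class known to both parties and satisfying the usual measurability conditions. Party $b\in\{1,2\}$ holds $n$ independent examples from an unknown distribution $\cD_b$ on $\cX\times\{0,1\}$. No relation between $\cD_1$ and $\cD_2$ is assumed. As in~\cite{balcan}, the target is $\cD=(\cD_1+\cD_2)/2$, and
\[
\err(f)=\cD\{(x,y):f(x)\ne y\},\qquad \opt=\inf_{h\in\cH}\err(h).
\]
The parties interact, and may use public and private coins. As in~\cite{kane}, sending one bit or one of one's own examples costs one unit. The output $f:\cX\to\{0,1\}$ is determined by the transcript and the public coins, and need not belong to $\cH$. An object is \emph{public} if both parties know it.

For $0<\epsilon\le\tau\le1$, let $\CC_{\cH}(\epsilon,\tau,n)$ be the least worst-case cost of a protocol such that
\begin{equation}\label{eq:goal}
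\Pr\{\err(f)\le\opt+\epsilon\}\ge2/3\qquad\text{whenever }\opt\le\tau .
\end{equation}
We write $\kappa=\tau/\epsilon$. The case $\tau=1$ is unrestricted agnostic learning. Even with free communication, the sample size must be of order at least $\tau/\epsilon^2$~\cite{bbl}. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides logarithms of the accuracy parameters and constants that depend on the class.

\section{EOE Algorithm}
The results and the algorithm use three notions: (i) the growth exponent, (ii) a draw, and (iii) local fits and their discrepancy. For a signed measure $\nu$ we write $\nu(\phi)=\int\phi\,d\nu$.

\begin{defn}[Growth exponent]
The class $\cH$ has growth exponent $d\ge1$ if, for some $C_0$ and all $k\ge1$, it labels any $k$ points in at most $C_0k^d$ ways.
\end{defn}
Halfspaces in $\mathbb{R}^d$ have growth exponent $d$. By Sauer's lemma, so does every class of VC dimension at most $d$.

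\begin{defn}[Draw]
Let $E\subseteq\cX\times\{0,1\}$ be public, let $M\ge\cD(E)$ be a public power of $1/2$, and let $P=\cD|_E/M$. To take an $s$-draw from $P$, public fair coins assign each of $s/M$ positions to a party, which fills it with an unused example. The draw is the measure $\widehat P$ that puts weight $1/s$ on each of these examples that lies in $E$.
\end{defn}
Given the past, the $s/M$ examples are independent with law $\cD$. Each party knows its own part of $\widehat P$ without communication.

\begin{defn}[Local fit and discrepancy]
Let $\pi$ be a probability measure on a finite set $\Omega$, let $(g_e)_{e\in U}$ be finitely many functions on $\Omega$, and let $\beta>0$. Write $\E_e$ for the uniform average over $U$. A fit of a signed measure $\nu$ on $\Omega$ is a pair $(u,z)\in\mathbb{R}^U\times\mathbb{R}^\Omega$ with
\begin{equation}\label{eq:fit}
z=\beta\,\E_e[\sinh(u_e)g_e],\qquad
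\nu(g_e)=\E_\pi[\sinh(z)g_e]+u_e/\beta\quad(e\in U).
\end{equation}
The discrepancy of two fits $(u_1,z_1)$ and $(u_2,z_2)$ is
\[
\Gamma=\E_\pi[(z_1-z_2)(\sinh z_1-\sinh z_2)]+\E_e[(u_1-u_2)(\sinh u_1-\sinh u_2)].
\]
\end{defn}
A fit replaces a party's data by a density $\sinh z$ that has almost the same correlation with every $g_e$. Both terms of $\Gamma$ are nonnegative.

\subsection{Theoretical Guarantees and the Algorithm}
\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cH$ have growth exponent $d$, and let $L=\lceil C\ln(2/\epsilon)\rceil$ with $C=C(C_0,d)$ sufficiently large. If $n\ge L^{18}\tau/\epsilon^2$, then
\[
\CC_{\cH}(\epsilon,\tau,n)\le L^{O(1)}\Big(\kappa+\frac{\kappa^{4d/(d+1)}}{n\tau}\Big).
\]
The exponent of $L$ is absolute, and the protocol succeeds with probability at least $0.99$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{theorem}[Lower bound]\label{thm:lower}
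For every integer $d\ge2$ there are $c_d,\kappa_d>0$ such that halfspaces in $\mathbb{R}^d$ satisfy
\[
\CC_{\cH}(\epsilon,\tau,n)\ge\frac{c_d}{\ln^2\kappa}\Big(\kappa+\frac{\kappa^{4d/(d+1)}}{n\tau}\Big)
\]
whenever $\kappa\ge\kappa_d$ and $n\ge\tau/\epsilon^2$. The same bound holds for a class of VC dimension at most $d$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}[Multiplicative approximation]\label{rem:mult}
Let $0<\alpha\le1$ and let $n$ be large. For each power $\tau\in[\epsilon,1]$ of $1/2$, run Theorem~\ref{thm:upper} with excess error $\alpha\tau/4$. Estimate the error of each output to within $\epsilon/4$ on fresh data, and keep the best. One of the values of $\tau$ lies between $\max\{\opt,\epsilon\}$ and twice that number. Hence error $(1+\alpha)\opt+\epsilon$ costs $\widetilde O(1/\alpha)$. Theorem~\ref{thm:lower} with $\tau=1$ shows that this is tight for $\epsilon\le\alpha$.
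\end{remark}

\begin{remark}[Fixed datasets]
Biasing the coins in a draw gives Theorem~\ref{thm:upper} for any public mixture weights. Parties that hold fixed datasets, as in~\cite{kane}, can exchange their sizes and then resample their own data without limit. So in that model too, a randomized improper protocol needs only $\widetilde O(1/\epsilon)$ further communication, or $\widetilde O(1/\alpha)$ for the guarantee of Remark~\ref{rem:mult}.
\end{remark}

Algorithm~\ref{alg} outlines one improvement step. The protocol repeats this step until the error is $O(\tau)$, and then runs it once more at full accuracy. The parties never compute $\Gamma$. A failure of the estimation step is what certifies that $\Gamma$ is large. All parameters are specified in Appendix~\ref{app:upper}.

\begin{algorithm}[h]
\caption{One improvement step of EOE}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a public classifier $f_0$ with $\err(f_0)\le p$, and an accuracy $\gamma$
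\State Find a region $R$ of mass $O(p)$ outside which $f_0$ is nearly optimal (Lemma~\ref{lem:peel})
\State Let $V$ be a finite cover of $\cH$ on $R$
\For{$\delta=1,1/2,\ldots,2\gamma$}
\State Build nets of $V$ at all scales, and link each net point to the next coarser net
\While{some scale has links whose error difference is not yet estimated}
\State Each party computes local fits for these links from a fresh draw
\State \emph{Estimate} the error differences by sampling from the difference of the fits
\If{more than half of the estimates have large empirical variance}
\State \emph{Extrapolate} along the difference of the fits; \Return the result on $R$ and $f_0$ elsewhere
\EndIf
\EndWhile
\State Delete from $V$ the hypotheses whose estimate is more than $\delta/4$ from the best
\EndFor
\State \Return a member of $V$ on $R$ and $f_0$ elsewhere
\end{algorithmic}
\end{algorithm}

\section{Comparison with Baselines}
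We compare the proved bounds, at $\tau=1$, with those of the following protocols.
\begin{itemize}
\item Subsampling: the parties pool $O(\epsilon^{-2})$ examples and minimize the empirical error.
\item $\epsilon$-approximation: the parties exchange summaries of size $\widetilde O(\epsilon^{-2d/(d+1)})$~\cite{kane,mww}.
\end{itemize}
Table~\ref{tab} gives the exponents of $1/\epsilon$. EOE improves polynomially on both baselines for every $d\ge2$, already at the centralized sample size. Its entries are optimal by Theorem~\ref{thm:lower}. They equal $\max\{1,\frac{2d-2}{d+1}\}$ and $\max\{2,\frac{3d-1}{d+1}\}$, so the two resources conflict exactly when $d\ge4$.

\begin{table}[h]
\centering
\caption{Exponents of $1/\epsilon$ for halfspaces in $\mathbb{R}^d$}\label{tab}
\begin{tabular}{l|ccccc}
 & $d=2$ & $d=3$ & $d=4$ & $d=9$ & $d\to\infty$\\\hline
Communication of subsampling & 2 & 2 & 2 & 2 & 2\\
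Communication of $\epsilon$-approximation & 4/3 & 3/2 & 8/5 & 9/5 & 2\\
Communication of EOE with $\widetilde O(\epsilon^{-2})$ samples & 1 & 1 & 6/5 & 8/5 & 2\\
Samples of EOE with $\widetilde O(\epsilon^{-1})$ communication & 2 & 2 & 11/5 & 13/5 & 3
\end{tabular}
\end{table}

\section{Conclusion}
This paper determined, up to logarithmic factors, how the communication of two-party agnostic learning depends on the accuracy, the noise level and the sample size. Several questions remain. We treated $d$ as fixed, and did not bound the running time. The local fits are compared in pairs, and we do not know the trade-off for three or more parties.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Conventions and Tools}
Take $C$ so large that $L\ge2^{20}$ and that each of the finitely many polynomials in $L/\epsilon$ arising below is at most $e^{L/10}$. A statement holds \emph{with high probability} (whp) if, given the past, it fails with probability $O(e^{-L})$. We use at most $e^{L/10}$ such statements, so we may assume them all. The protocol aborts if it would exceed its budget. Throughout, $\gamma\in[\epsilon/(8L^2),1/2]$ is a power of $1/2$.

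\emph{(T1) Bernstein's inequality.} If independent variables $W_t$ have total variance at most $v$ and satisfy $|W_t-\E W_t|\le B$, then whp $|\sum_t(W_t-\E W_t)|\le\sqrt{2vL}+BL/3$. So for an $s$-draw and $|\phi|\le1$, whp
\[
|\widehat P(\phi)-P(\phi)|\le\sqrt{2LP(\phi^2)/s}+L/s .
\]
In particular, if $s\ge L^2$, then $\widehat P$ has mass at most $2$ and can be published at cost $O(s)$.

\emph{(T2) Relative deviations}~\cite[Thm.~5.1]{bbl}. Let a class of sets have growth function $\Pi$. With probability at least $1-e^{-t}$, all its members $B$ satisfy
\[
\Big(\sqrt{\widehat P(B)}-\sqrt{P(B)}\Big)^2\le4\big(\ln(8\Pi(2s/M))+t\big)/s .
\]
Note that $(\sqrt a-\sqrt b)^2\le\zeta$ implies $a\le(1+1/K)b+(1+K)\zeta$ for every $K>0$.

\emph{(T3) Packing}~\cite{haussler}, \cite[Lem.~5.14]{matousek}. If a draw $\widehat P$ has mass at most $2$ and $0<\rho\le2$, then a subset of $\cH$ with all pairwise distances $\widehat P(h\ne h')>\rho$ has $O(\rho^{-d})$ members, hence at most $L\rho^{-d}$.

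\emph{(T4) A self-normalized bound.} If the $W_t$ are independent, $\theta>0$ and $|\theta W_t|\le1/2$, then whp
\[
\Big|\sum_t(W_t-\E W_t)\Big|\le\theta\sum_tW_t^2+L/\theta .
\]
Indeed, $e^{x-x^2}\le1+x$ for $|x|\le1/2$, so $\E e^{\pm\theta W_t-\theta^2W_t^2}\le e^{\pm\theta\E W_t}$, and Markov's inequality applies.

\subsection{Local Fits}
In this subsection $|U|\le e^{L/10}$ and $\min_x\pi(x)\ge e^{-L/2}$.

\begin{lemma}\label{lem:fit}
Every $\nu$ with $\|\nu\|_1\le1$ has a fit with $\|u\|_\infty,\|z\|_\infty\le L$ and $\E_e\cosh u_e,\ \E_\pi\cosh z\le2L$.
\end{lemma}
\begin{IEEEproof}
For $a\in\mathbb{R}^U$ put $z_a=\beta\E_e[a_eg_e]$. The smooth function
\[
a\mapsto\E_e\int_0^{a_e}\operatorname{arsinh}t\,dt+\E_\pi\cosh z_a-\nu(z_a)
\]
tends to infinity with $\|a\|$, so it has a minimizer. The first-order conditions there are~\eqref{eq:fit}, with $u_e=\operatorname{arsinh}a_e$ and $z=z_a$. Multiplying the second equation of~\eqref{eq:fit} by $\beta\sinh u_e$ and averaging gives
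\[
\E_\pi[z\sinh z]+\E_e[u_e\sinh u_e]=\nu(z)\le\|z\|_\infty .
\]
Thus $\sinh\|z\|_\infty\le e^{L/2}$, and so $\|z\|_\infty\le L$. Then $u_e\sinh u_e\le L|U|$, and so $|u_e|\le L$. Finally, $\cosh t\le1+t\sinh t$.
\end{IEEEproof}

\begin{lemma}\label{lem:sample}
Let party $b$ hold a fit $(u_b,z_b)$ as in Lemma~\ref{lem:fit}. Let $(I,\pi',t_1,t_2)$ be either $(\Omega,\pi,z_1,z_2)$ or $(U,\mathrm{uniform},u_1,u_2)$, and put $D=\sinh t_1-\sinh t_2$. With $O(L)$ bits, the parties can generate a fresh public pair $(i,\omega)\in I\times\mathbb{R}$ such that
\[
|\omega|\le4L,\qquad\E\omega^2\le2L\Gamma,\qquad
|\E[\omega\phi(i)]-\E_{\pi'}[D\phi]|\le e^{-L}\quad\text{for all }|\phi|\le1 .
\]
Moreover, $\E_{\pi'}|D|\le\sqrt{2L\Gamma}$.
\end{lemma}
\begin{IEEEproof}
Let $Z_b=\E_{\pi'}\cosh t_b\in[1,2L]$. A uniformly chosen party $b$ samples $i$ with density $\cosh(t_b)/Z_b$ relative to $\pi'$, and sends it. The resulting density $q$ of $i$ is at least $(\cosh t_1+\cosh t_2)/(4L)$. So $\omega_0=D(i)/q(i)$ satisfies $|\omega_0|\le4L$ and $\E[\omega_0\phi(i)]=\E_{\pi'}[D\phi]$. Convexity of $\cosh$ gives $|D|\le|t_1-t_2|(\cosh t_1+\cosh t_2)/2$. Hence
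\[
(\E_{\pi'}|D|)^2\le\E\omega_0^2=\E_{\pi'}[D^2/q]\le2L\,\E_{\pi'}[(t_1-t_2)D]\le2L\Gamma .
\]
The weight $\omega_0$ is an $O(L)$-Lipschitz function of $t_1(i),t_2(i),\ln Z_1,\ln Z_2$. The parties exchange $O(L)$ digits of these numbers and compute $\omega_0$ to within $e^{-L}/2$. They move the result toward zero by $e^{-L}/2$, stopping at zero. This gives $\omega$ with $|\omega|\le|\omega_0|$ and $|\omega-\omega_0|\le e^{-L}$.
\end{IEEEproof}

\subsection{Estimate or Extrapolate}
In this subsection and the next, $R\subseteq\cX$ is public, and $M\ge\max\{\cD(R),\epsilon\}$ is a public power of $1/2$. Let $P=\cD|_R/M$ and $s\ge L^8/\gamma^2$. Define the gain
\[
\mu(f)=\int(2y-1)f(x)\,dP .
\]
The error of a classifier $f$ on $R$ equals a constant minus $M\mu(f)$.

The parties first publish an $(L^2/\gamma)$-draw $\widehat P_0$. By (T2), whp
\begin{equation}\label{eq:metric}
P(h\ne h')\le2\widehat P_0(h\ne h')+\gamma\qquad\text{for all }h,h'\in\cH .
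\end{equation}
Let $\cH_0$ contain one hypothesis for each labeling of this draw, and put $\mu^*=\max_{\cH_0}\mu$. Then $\mu^*\ge\sup_{\cH}\mu-\gamma$. We identify points on which all members of $\cH_0$ agree. The dual of a VC class is a VC class~\cite{assouad}, so the number of remaining points is polynomial in $|\cH_0|$. Both numbers are therefore at most $e^{L/10}$. A \emph{link} is a pair $e=(h_e,h'_e)$ of members of $\cH_0$.

\begin{lemma}\label{lem:round}
Let $\gamma\le\delta\le\rho\le1$. Let $U$ be a nonempty public set of at most $|\cH_0|$ links, each with $P(h_e\ne h'_e)\le\rho$ and $\mu(h_e),\mu(h'_e)\ge\mu^*-\delta$. Using one $s$-draw and
\begin{equation}\label{eq:roundcost}
L^{O(1)}\Big(\frac1\delta+\frac1s\min\Big\{\frac{\rho^2}{\delta^4},\frac{|U|\rho}{\delta^2}\Big\}\Big)
\end{equation}
bits, the parties obtain whp one of the following public outcomes.
\begin{itemize}
\item[(a)] Estimates of $\mu(h_e-h'_e)$, accurate to $\delta/(8L)$, for a known set of at least half of the links.
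\item[(b)] A list of $L+2$ functions $\cX\to[0,1]$. Except with conditional probability $O(L^{-4})$, one of them has gain at least $\mu^*$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: levels.} Let $v(x)=\E_e(h_e(x)-h'_e(x))^2$, so that $P(v)\le\rho$. Let $J=\lceil\log_2(1/\delta)\rceil<L$. Partition the domain into the levels $X_j=\{2^{-j-1}<v\le2^{-j}\}$ for $0\le j<J$, and $X_J=\{v\le2^{-J}\}$. Steps 1--3 are carried out on each nonempty level. Fix one, and put
\[
r=2^{-j},\quad w=\min\Big\{1,\frac{2\rho}r\Big\},\quad\Delta=\frac{\delta}{2w},\quad
\eta=\frac{\Delta}{L^3},\quad\beta=\frac L\eta,\quad\sigma=\frac{\sqrt{L\rho/s}}w .
\]
Then $P(X_j)\le w$, $\delta/2\le\Delta\le1/2$, $\sigma\le\eta$ and $\beta e^{-L}\le\eta$. If $j=J$, then $w=1$ and $r\le2\Delta$.

Let $g_e=(h_e-h'_e)\one_{X_j}$ and $\nu(\phi)=\mu(\phi\one_{X_j})/(2w)$. The $s$-draw gives an empirical version $\widehat\nu=\widehat\nu_1+\widehat\nu_2$ of $\nu$, where party $b$ knows $\widehat\nu_b$. By (T1), whp
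\begin{equation}\label{eq:noise}
\|\widehat\nu_1\|_1+\|\widehat\nu_2\|_1\le1,\qquad|\widehat\nu(g_e)-\nu(g_e)|\le\sigma\quad(e\in U).
\end{equation}
From now on we condition on the draw.

\emph{Step 2: fits.} Take a Hadamard matrix of order between $|U|$ and $2|U|$, and assign a different row to each link. Let $\Omega$ consist of $X_j$ and one auxiliary point for each column. On the auxiliary points, let $g_e$ be $\sqrt r$ times the row of $e$. These points carry no $\nu$-mass or $\widehat\nu_b$-mass. Let $\pi$ spread mass $1/2$ uniformly over each of the two parts of $\Omega$. On $\Omega$ we have $|g_e|\le1$ and
\begin{equation}\label{eq:geometry}
\E_eg_e(x)^2\le r,\qquad\E_\pi\Big(\sum_ea_eg_e\Big)^2\ge\frac r2\sum_ea_e^2\quad(a\in\mathbb{R}^U).
\end{equation}
Party 1 fits $\widehat\nu_1$ and party 2 fits $-\widehat\nu_2$. Put $z=z_1-z_2$, $\xi=\sinh z_1-\sinh z_2$ and $\lambda=\sinh u_1-\sinh u_2$. Subtracting the two copies of~\eqref{eq:fit} gives
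\begin{equation}\label{eq:diff}
z=\beta\E_e[\lambda_eg_e],\qquad|\widehat\nu(g_e)-\E_\pi[\xi g_e]|\le2\eta,\qquad
\Gamma=\widehat\nu(z)\le\|z\|_\infty\le2L .
\end{equation}
For the identity $\Gamma=\widehat\nu(z)$, multiply the difference of the second equations by $\beta\lambda_e$ and average.

By~\eqref{eq:noise}, $|\nu(z)-\Gamma|\le\beta\sigma\E_e|\lambda_e|$. Lemma~\ref{lem:sample} gives $(\E_e|\lambda_e|)^2\le2L\Gamma$. Since $\sinh'\ge1$, \eqref{eq:geometry} also gives $\Gamma\ge\E_\pi z^2\ge r\beta^2(\E_e|\lambda_e|)^2/(2|U|)$. Together these show that
\begin{equation}\label{eq:signal}
|\nu(z)-\Gamma|\le\sqrt{\Gamma\Gamma_1},\qquad\text{where }\Gamma_1=2\sigma^2\min\{L\beta^2,|U|/r\}.
\end{equation}

\emph{Step 3: estimation.} Define the public numbers
\[
\Gamma_0=L^2\Delta/r+16\Gamma_1,\qquad W=L^3r\Gamma_0\ge L^5\Delta,\qquad m=\lceil LW/\eta^2\rceil\ge L^{12}/\Delta .
\]
The parties generate $m$ pairs $(x_t,\omega_t)$ by Lemma~\ref{lem:sample} with $I=\Omega$. For every link they compute
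\[
\widehat a_e=\frac1m\sum_t\omega_tg_e(x_t),\qquad\widehat V_e=\frac1m\sum_t\omega_t^2g_e(x_t)^2 .
\]
We have $m\le1+L^{12}/\Delta+16L^{10}r\Gamma_1/\Delta^2$. Also $\sigma^2/\Delta^2=4L\rho/(s\delta^2)$, and $r\beta^2=4L^8rw^2/\delta^2\le8L^8\rho/\delta^2$. So the cost is bounded by~\eqref{eq:roundcost}.

By Lemma~\ref{lem:sample}, \eqref{eq:noise} and~\eqref{eq:diff}, $|\E\widehat a_e-\nu(g_e)|\le4\eta$. Applying (T4) with $\theta=\eta/W\le L^{-8}$ gives, whp,
\[
|\widehat a_e-\nu(g_e)|\le5\eta+\eta\widehat V_e/W .
\]
If $\widehat V_e\le W$ on every level, then the sum of $2w\widehat a_e$ over the levels estimates $\mu(h_e-h'_e)$ to within $6\delta/L^2\le\delta/(8L)$. If this is so for at least half of the links, we have outcome (a).

\emph{Step 4: otherwise the discrepancy is large.} Choose a level on which $\widehat V_e>W$ for more than a $1/(2L)$ fraction of the links. By~\eqref{eq:geometry} and the Chernoff bound for the variables $\omega_t^2/(16L^2)\in[0,1]$, whp
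\[
\frac{L^2\Gamma_0}2=\frac W{2Lr}<\frac{\E_e\widehat V_e}r\le\frac1m\sum_t\omega_t^2\le4L\Gamma+\frac{16L^3}m\le4L\Gamma+\Gamma_0 .
\]
Hence $\Gamma\ge\Gamma_0$, and with~\eqref{eq:signal} we get
\begin{equation}\label{eq:large}
r\Gamma\ge L^2\Delta,\qquad\nu(z)\ge3\Gamma/4 .
\end{equation}
As $\Gamma\le2L$, we have $r>2\Delta$. So $j<J$, and $v>r/2$ on $X_j$. We now discard the auxiliary points and regard $g_e$ again as a function on $\cX$.

Let $e^\circ$ maximize $|\widehat a_e|$. The first two functions on the list are $h'_{e^\circ}+g_{e^\circ}$ and $h_{e^\circ}-g_{e^\circ}$, which are both classifiers. If $|\nu(g_{e^\circ})|\ge\Delta$, then $|\mu(g_{e^\circ})|\ge\delta$, and one of the two has gain at least $\mu^*$. Assume that $|\nu(g_{e^\circ})|<\Delta$. By (T1), whp every link satisfies $|\widehat a_e-\nu(g_e)|\le2L^{-5}\sqrt{\Gamma\Delta}+5\eta\le\sqrt{\Gamma\Delta}/4$. Therefore
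\begin{equation}\label{eq:small}
|\nu(g_e)|\le\Delta+\sqrt{\Gamma\Delta}/2\le\sqrt{\Gamma\Delta}\qquad(e\in U).
\end{equation}

\emph{Step 5: extrapolation.} The parties generate $\ell=\lceil L^{13}/\Delta\rceil$ pairs $(e_t,\omega'_t)$ by Lemma~\ref{lem:sample} with $I=U$. This costs $L^{O(1)}/\delta$ bits. Let $\bar h_e=(h_e+h'_e)/2$ and $\vartheta=16L/r$. For each $K\in\{2^{-1},\ldots,2^{-L}\}$ put $\alpha_t=K\beta\omega'_t/\ell$, $c_t=2\vartheta\alpha_t^2$ and
\[
F=\Big(1-\sum_tc_t\Big)\E_e\bar h_e+\sum_tc_t\bar h_{e_t},\qquad G=\sum_t\alpha_tg_{e_t}.
\]
Add $F+G$, clipped to $[0,1]$, to the list. Since $L^2\Delta\le\Gamma\le2L$, one value of $K$ satisfies $4\Delta\le K\Gamma<8\Delta$. We analyze that value. By Lemma~\ref{lem:sample} and~\eqref{eq:large},
\[
\E\sum_t\alpha_t^2\le\frac{2LK^2\beta^2\Gamma}\ell\le\frac{128\Delta}{L^4\Gamma},\qquad
\E\sum_tc_t\le\frac{4096}{L^5},\qquad\vartheta|\alpha_t|\le\frac{512}{L^9}.
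\]
The mean of $\nu(G)$ is at least $K(\nu(z)-\eta)\ge2\Delta$. By~\eqref{eq:small}, its variance is at most $128\Delta^2/L^4$. So, except with probability $O(L^{-4})$, we have $\sum_tc_t\le1/2$ and $\nu(G)\ge\Delta$. In that case $F$ is a convex combination of hypotheses of gain at least $\mu^*-\delta$, and
\[
\mu(F+G)\ge\mu^*-\delta+2w\Delta=\mu^* .
\]
It remains to show that clipping changes nothing. Outside $X_j$ we have $G=0$. For $x\in X_j$, \eqref{eq:diff} and~\eqref{eq:large} give $|\E G(x)|\le3KL\le24r/L\le r/16$. So (T4) with $\theta=\vartheta$ gives, whp,
\[
|G(x)|\le r/8+\vartheta\sum_t\alpha_t^2g_{e_t}(x)^2 .
\]
Both $\bar h_e$ and $1-\bar h_e$ are at least $g_e^2/2$. Thus $F(x)$ and $1-F(x)$ are both at least $v(x)/4+\vartheta\sum_t\alpha_t^2g_{e_t}(x)^2\ge|G(x)|$. This gives outcome (b).
\end{IEEEproof}

\subsection{Learning on a Region}
\begin{lemma}\label{lem:core}
With at most $L^3+2$ draws of size at most $s$, and communication $L^{O(1)}(1/\gamma+\gamma^{-4d/(d+1)}/s)$, the parties find a public classifier $f$ with $\mu(f)\ge\sup_{\cH}\mu-4\gamma$, except with probability $O(L^{-4})$.
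\end{lemma}
\begin{IEEEproof}
Start with $V=\cH_0$ and run phases $\delta=1,1/2,\ldots,2\gamma$. The invariant at the start of phase $\delta$ is that $V$ contains a maximizer of $\mu$ over $\cH_0$, and that all members of $V$ have gain at least $\mu^*-\delta$. It holds for $\delta=1$.

Let $\rho_t=2^{1-t}$. Let $V_t\subseteq V$ be a maximal set whose pairwise $\widehat P_0$-distances exceed $\rho_t$. Then $V_0$ consists of a single hypothesis $h_0$, and $V_T=V$ for some $T\le L$. For $1\le t\le T$, let $U_t$ link each member of $V_t$ to a nearest member of $V_{t-1}$. By (T3) and~\eqref{eq:metric}, $|U_t|\le L\rho_t^{-d}$, and Lemma~\ref{lem:round} applies to subsets of $U_t$ with $\rho=\min\{1,4\rho_t+\delta\}$.

Put $\rho_*=\delta^{2/(d+1)}\ge\delta$. If $\rho_t\le\rho_*$, then $\rho^2/\delta^4\le25\delta^{-4d/(d+1)}$. If $\rho_t>\rho_*$, then
\[
|U_t|\rho/\delta^2\le5L\rho_*^{1-d}/\delta^2=5L\delta^{-4d/(d+1)} .
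\]
In both cases~\eqref{eq:roundcost} is within the claimed cost.

For each $t$, apply Lemma~\ref{lem:round} repeatedly to the links of $U_t$ that have no estimate yet. If outcome (b) never occurs, at most $L$ applications per $t$ suffice. Summing along links then estimates $\mu(h)-\mu(h_0)$ to within $\delta/8$ for every $h\in V$. Keep the hypotheses whose estimate is within $\delta/4$ of the largest. This gives the invariant for $\delta/2$. After the last phase, any member of $V$ has gain at least $\mu^*-\gamma$.

At the first outcome (b), stop. For each listed function $\phi$, form the classifiers $\one\{\phi>i\gamma\}$ for $0\le i<1/\gamma$. Their average is within $\gamma$ of $\phi$ pointwise. So one of these $(L+2)/\gamma$ classifiers has gain at least $\mu^*-\gamma$. By (T1), a fresh $s$-draw and $O(L)$ bits per classifier estimate all their gains to within $\gamma$. The one with the best estimate has gain at least $\mu^*-3\gamma$.
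\end{IEEEproof}

\subsection{Shrinking the Region}
\begin{lemma}\label{lem:peel}
Let $f_0$ be a public classifier, and let $\mathcal A=\{\{h\ne f_0\}:h\in\cH\}$. Let $P$ and $Q$ be measures from which the parties can draw, with normalizers at least $\epsilon$. By publishing $2L$ draws of size $L^4/\gamma$, they find a public set $Y\subseteq\cX$ such that whp
\[
Q(Y)\le1/2,\qquad P(A\setminus Y)\le2^{10}\big(Q(A\setminus Y)+2\gamma\big)\quad(A\in\mathcal A).
\]
\end{lemma}
\begin{IEEEproof}
Put $\chi=1+1/L$, $\zeta=\gamma/(6L)$, $c_i=4\chi^{5(i-1)}$ and $Y_0=\emptyset$. In round $i=1,\ldots,L$, publish fresh draws $\widehat P$ and $\widehat Q$. Consider all pairs $(B,k)$ in which $B$ is a union of $k\ge0$ members of $\mathcal A$ with $Y_{i-1}$ removed. Let $(B_i,k_i)$ maximize $\widehat P(B)-c_i(\widehat Q(B)+\gamma k)$, and put $Y_i=Y_{i-1}\cup B_i$. The output is $Y=Y_L$.

Consider the sets formed from $k\ge1$ members of $\mathcal A$ by taking the union of some of them, and removing the others and $Y_{i-1}$. At the relevant sample size, their growth function is at most $e^{kL}/8$. Apply (T2) with $t=kL$ and sum the failure probabilities over $k$. Whp, every such set satisfies
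\[
P(B)\le\chi\widehat P(B)+\zeta k,\qquad\widehat P(B)\le\chi P(B)+\zeta k,
\]
and the same holds for $Q$.

Comparing $(B_i,k_i)$ with $(\emptyset,0)$ gives $\widehat P(B_i)\ge c_i(\widehat Q(B_i)+\gamma k_i)$. Hence
\begin{equation}\label{eq:peel1}
\chi^2P(B_i)\ge c_i\big(Q(B_i)+\chi\gamma k_i-2\zeta k_i\big)\ge c_i\big(Q(B_i)+\gamma k_i\big).
\end{equation}
Let $B$ be a union of $k$ members of $\mathcal A$ with $Y_i$ removed. Comparing $(B_i,k_i)$ with $(B_i\cup B,k_i+k)$ gives $\widehat P(B)\le c_i(\widehat Q(B)+\gamma k)$. Hence
\begin{equation}\label{eq:peel2}
P(B)\le\chi^2c_i\big(Q(B)+\gamma k+2\zeta(k_i+k)\big).
\end{equation}
The $B_i$ are disjoint and $P$ has mass at most $1$. So~\eqref{eq:peel1} gives $Q(Y)\le1/2$ and $k_1\le1/(2\gamma)$. Now combine~\eqref{eq:peel1} for round $i+1$ with~\eqref{eq:peel2} for $B=B_{i+1}$. This gives $\gamma k_{i+1}/L\le2\zeta(k_i+k_{i+1})$, that is, $k_{i+1}\le k_i/2$. Thus $k_L=0$. The claim follows from~\eqref{eq:peel2} with $i=L$ and $k=1$, because $\chi^2c_L\le4e^5<2^{10}$.
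\end{IEEEproof}

\subsection{The Full Protocol}
An improvement step starts from a public $f_0$ with $\err(f_0)\le p$, where $p\ge\tau$ is a power of $1/2$. Let $E_0$ be the set of examples that $f_0$ misclassifies. Start with $R=\cX$ and $M=1$. While $M>2^{11}p$, apply Lemma~\ref{lem:peel} to $P=\cD|_{E_0\cap R}/p$ and $Q=\cD|_R/M$, and replace $(R,M)$ by $(R\cap Y,M/2)$. This preserves $\cD(R)\le M$ and $M\ge p$.

Fix $h\in\cH$, and let $A'$ be the part of a discarded set $R\setminus Y$ on which $h\ne f_0$. The lemma gives $\cD(E_0\cap A')\le\cD(A')/2+2^{11}\gamma p$. So on the discarded set, the error of $f_0$ exceeds that of $h$ by
\[
2\cD(E_0\cap A')-\cD(A')\le2^{12}\gamma p .
\]
The loop ends after at most $L$ iterations. Apply Lemma~\ref{lem:core} on the final region, and use $f_0$ elsewhere. The resulting classifier satisfies
\begin{equation}\label{eq:improve}
\err(f)\le\opt+2^{12}L\gamma p+2^{13}\gamma p\le\opt+L^2\gamma p .
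\end{equation}

The protocol starts with $f_0=0$ and $p=1$. While $p\ge4\tau$, it runs a step with $\gamma\in[1/(8L^2),1/(4L^2)]$. By~\eqref{eq:improve} the new error is at most $p/2$, so $p$ can be halved. When $p<4\tau$, it runs a last step with $\gamma\in[1/(8L^2\kappa),1/(4L^2\kappa)]$. By~\eqref{eq:improve} the output has error at most $\opt+\epsilon$.

There are at most $L$ steps, and hence at most $L^5$ draws. Take $s=\lfloor n\tau/L^5\rfloor$. The assumption on $n$ gives $s\ge L^8/\gamma^2$ in every step. Each draw uses at most $s/\tau$ examples, so neither party needs more than $n$. Since $1/\gamma\le8L^2\kappa$ throughout, the cost is as stated. The failure probability is $O(L^{-3})$, which is below $0.01$ for large $C$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The second class in the theorem consists of the indicators of affine hyperplanes of $\mathbb{F}_q^d$, over all primes $q$, on the disjoint union of these spaces. A shattered set lies in one hyperplane and is affinely independent. So the VC dimension is at most $d$. Consider a protocol of cost $c$ that satisfies~\eqref{eq:goal}. We prove the two terms of the bound separately.

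\subsection{The Term $\kappa$}
This is the reduction of~\cite{kane,filmus}, scaled by $\tau$. Let $m=\lfloor\kappa/2\rfloor$. Both classes have points $x_0,\ldots,x_m$ and hypotheses $h_1,\ldots,h_m$ with $h_j(x_i)=\one\{i=j\}$. For halfspaces, take points on a circle, with $x_0$ at its center. For hyperplanes, take points on a parabola and its tangents, with $x_0$ in another space.

Given $s_b\in\{0,1\}^m$, party $b$ simulates the distribution that puts mass $\tau/m$ on each $(x_i,s_{b,i})$ and mass $1-\tau$ on $(x_0,0)$. Then $\opt\le\tau$, and
\[
\err(0)-\err(f)=\frac\tau m\sum_{i=1}^mf(x_i)(s_{1,i}+s_{2,i}-1)-(1-\tau)f(x_0).
\]
If $s_1$ and $s_2$ have disjoint supports, this is at most $0$ for every $f$. Otherwise it equals $\tau/m>\epsilon$ for some $h_j$, so it is positive for a successful output. The parties can compute it with $O(\log m)$ bits. Set disjointness needs $\Omega(m)$ bits with randomization~\cite{ks}. Hence $c=\Omega(\kappa/\ln\kappa)$.

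\subsection{Two Nearly Orthogonal Systems}
\begin{lemma}\label{lem:frame}
For each of the two classes there are a constant $A=A(d)\ge1$ and an unbounded sequence of integers $m$, with bounded consecutive ratios, for which the following holds. There exist a distribution $Q$ on $\cX$, a $Q$-null point $x_0$, hypotheses $h_1,\ldots,h_m$ that vanish at $x_0$, and real functions $\psi_1,\ldots,\psi_m$ such that
\begin{itemize}
\item[(i)] $\sum_j\psi_j(x)^2\le Am$ on the support of $Q$;
\item[(ii)] $\E_Q(\sum_jv_j\psi_j)^2\le A\|v\|_2^2$ for all $v\in\mathbb{R}^m$;
\item[(iii)] $\E_Q[\psi_jh_j]\ge A^{-1}m^{-1/(2d)}$ for all $j$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Hyperplanes.} Let $Q$ be uniform on $\mathbb{F}_q^d$, let $h_j$ range over its $m\in[q^d,2q^d]$ affine hyperplanes, and put $\psi_j=\sqrt q\,(h_j-1/q)$. Functions from different parallel classes are orthogonal. A parallel class has Gram matrix $I-\one\one^\top/q\preceq I$, and contributes $q-1$ to the sum in (i). Also $\E_Q[\psi_jh_j]=q^{-1/2}(1-1/q)$. So $A=2$ works, and Bertrand's postulate bounds the ratios.

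\emph{Halfspaces.} Take a nonzero smooth real radial function supported in the ball of radius $1/2$. Let $Q$ have density proportional to the square of its Fourier transform. Then $Q$ is rotation invariant, has a Schwartz density, and has a characteristic function that vanishes outside the unit ball. Its one-dimensional marginal density $\varrho$ is bounded and Lipschitz. It is also positive, since a nonzero radial analytic function on $\mathbb{R}^d$, $d\ge2$, cannot vanish on a hyperplane.

Let $g$ be a real Schwartz function on $\mathbb{R}$ with Fourier transform supported in $\{1\le|\xi|\le2\}$ and with $\int_0^\infty g=1$. For example, take $g=-g_0'$, where $g_0$ has such a transform and $g_0(0)=1$. For a large integer $q$, choose $\Theta(q^{d-1})$ unit vectors such that $\|\omega\pm\omega'\|_2\ge2/q$ for any two of them. For each such $\omega$ and each $t\in\{1,\ldots,q\}$, put
\[
\psi_{\omega,t}(x)=\sqrt q\,g(q\langle\omega,x\rangle-t),\qquad h_{\omega,t}(x)=\one\{q\langle\omega,x\rangle>t\}.
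\]
Then $m=\Theta(q^d)$, and we take $x_0=0$. Let $B=\sup_y\sum_{t\in\mathbb{Z}}|g(y-t)|<\infty$. Since $\sum_t\psi_{\omega,t}^2\le qB^2$, (i) holds.

For $\omega\ne\omega'$, Fourier inversion writes $\E_Q[\psi_{\omega,t}\psi_{\omega',t'}]$ as an integral of the characteristic function of $Q$ over points $q(\xi\omega+\xi'\omega')$ with $|\xi|,|\xi'|\ge1$. These points have norm at least $2$, so the integral vanishes. For a single direction, Cauchy--Schwarz gives
\[
\E_Q\Big(\sum_tv_t\psi_{\omega,t}\Big)^2\le qB\sum_tv_t^2\,\E_Q|g(q\langle\omega,x\rangle-t)|\le B\|\varrho\|_\infty\|g\|_1\sum_tv_t^2 .
\]
This proves (ii). Finally, $\sqrt q\,\E_Q[\psi_{\omega,t}h_{\omega,t}]=\int_0^\infty g(y)\varrho((y+t)/q)\,dy=\varrho(t/q)+O(1/q)$, which proves (iii).
\end{IEEEproof}

\subsection{The Term That Depends on $n$}
Put $a=(128Am\ln m)^{-1/2}$ and $\Lambda=A^{-1}m^{-1/(2d)}$. Choose $m=\Theta((\kappa/\sqrt{\ln\kappa})^{2d/(d+1)})$ in Lemma~\ref{lem:frame} so that $a\Lambda\ge8/\kappa$. It suffices to show that $c>m^2/(300n\tau)$. Suppose not. Since $c\ge1$, we then have $n\tau\le m^2$. Also $n\tau\ge\kappa^2\ge m^{1+1/d}$ for large $\kappa$. Below, $o(1)$ refers to $\kappa\to\infty$.

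\emph{The distributions.} For $\theta\in[-1,1]^m$ let $u_\theta=a\sum_j\theta_j\psi_j$, and let $[u_\theta]$ be $u_\theta$ clipped to $[-1,1]$. By (i), $a|\psi_j|\le1/8$. For uniform $\theta$ and fixed $x$, Hoeffding's inequality gives
\begin{equation}\label{eq:clip}
\Pr\{|u_\theta(x)|>1/4\}\le2m^{-4}.
\end{equation}
In the instance $(\theta,\theta')$, each example is $(x_0,0)$ with probability $1-\tau$, and otherwise has $x\sim Q$. In the second case $\E[2y-1\mid x]$ equals $[u_\theta(x)]$ for party 1 and $-[u_{\theta'}(x)]$ for party 2. Every instance has $\opt\le\tau$.

Let $J$ be uniform on $\{1,\ldots,m\}$. Let $\theta$ be uniform on the cube conditioned on $\theta_J\ge0$, and let $\theta'$ be $\theta$ with coordinate $J$ decreased by $1$. The conditioning at most doubles any probability. We compare the \emph{planted} instance $(\theta,\theta')$ with the \emph{null} instance $(\theta,\theta)$. Let $\mathcal E$ be the event that the output satisfies $\E_Q[\psi_Jf]\ge\Lambda/2$.

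\emph{Planted instance.} The difference $[u_\theta]-[u_{\theta'}]$ equals $a\psi_J$ where $|u_\theta|\le1/4$, and is within $1/4$ of it elsewhere. By~\eqref{eq:clip} and Markov's inequality, $Q(|u_\theta|>1/4)\le m^{-2}\le a\Lambda/4$ with probability $1-o(1)$. In that case, since $h_J$ is correct at $x_0$,
\[
\err(f)-\err(h_J)\ge\frac{\tau a}2\Big(\frac{3\Lambda}4-\E_Q[\psi_Jf]\Big).
\]
As $\epsilon\le\tau a\Lambda/8$, success then implies $\mathcal E$. So $\Pr(\mathcal E)\ge2/3-o(1)$.

\emph{Null instance.} By (ii) and duality, every classifier satisfies $\sum_j(\E_Q[\psi_jf])^2\le A$. So at most $4A^3m^{1/d}=o(m)$ indices $j$ have $\E_Q[\psi_jf]\ge\Lambda/2$. Without the conditioning on $\theta_J\ge0$, the output is independent of $J$. Hence $\Pr(\mathcal E)=o(1)$.

It remains to show that these two probabilities differ by at most $0.1+o(1)$.

\emph{Fixing the unlabeled data.} The unlabeled points are independent of $(\theta,J)$. Let $x_1,\ldots,x_N$ be those that differ from $x_0$, and let $\Psi=(\psi_j(x_i))_{i,j}$. With probability $1-o(1)$,
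\begin{equation}\label{eq:design}
N\le4n\tau\le4m^2,\qquad\|\Psi\|_{\mathrm{op}}^2\le16An\tau .
\end{equation}
The first bound is the Chernoff bound. The second is its matrix version~\cite{tropp}: a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, whose mean has norm at most $t_0$, has norm at least $t\ge et_0$ with probability at most $m(et_0/t)^{t/b}$. By (i) and (ii) we may take $b=Am$, $t_0=2An\tau$ and $t=8t_0$. The probability is then at most $me^{-16n\tau/m}=o(1)$.

Fix points that satisfy~\eqref{eq:design}, and fix all coins. The protocol is now a deterministic protocol whose inputs are the labels. Each unit of communication has at most $m^3$ possible values, so the transcript $T$ has entropy at most $3c\ln m$. Let $\Pi_{\theta,\theta'}$ be its law. Let $\mathcal G$ and $\mathcal G'$ be the sets of $\theta$ for which $\max_i|u_\theta(x_i)|$ is at most $1/4$ and at most $1/2$, respectively. By~\eqref{eq:clip}, $\theta\in\mathcal G$ with probability $1-o(1)$. Changing one coordinate of a point of $\mathcal G$ gives a point of $\mathcal G'$.

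\emph{Fisher information of the null instances.} On $\mathcal G'$ no clipping occurs. The score of the labels in the model $\theta\mapsto(\theta,\theta)$ is $a\Psi^\top S$, where $S_i=\sigma_i/(1+\sigma_iu_\theta(x_i))$, and $\sigma_i$ equals $2y_i-1$ for party 1 and $1-2y_i$ for party 2. The $S_i$ are independent, centered and bounded by $2$, so $\E e^{\langle v,S\rangle}\le e^{2\|v\|_2^2}$.

For an event $B$, Jensen's inequality gives $e^{\langle v,\E[S\mid B]\rangle}\le e^{2\|v\|_2^2}/\Pr(B)$. Taking $v=\E[S\mid B]/4$ yields $\|\E[S\mid B]\|_2^2\le8\ln(1/\Pr(B))$. The score of $T$ is $a\Psi^\top\E[S\mid T]$. So, as in~\cite{barnes}, its Fisher information matrix $I(\theta)$ satisfies
\[
\operatorname{tr}I(\theta)\le a^2\cdot16An\tau\cdot8\cdot3c\ln m=3n\tau c/m\qquad(\theta\in\mathcal G').
\]
Let $\mathsf h^2(\Pi,\Pi')=1-\sum_t\sqrt{\Pi(t)\Pi'(t)}$ be the squared Hellinger distance. For $\theta\in\mathcal G$, Cauchy--Schwarz bounds $\mathsf h^2(\Pi_{\theta,\theta},\Pi_{\theta',\theta'})$ by $1/8$ times the integral of $I_{JJ}$ along the unit segment from $\theta'$ to $\theta$. Extend this integral to all values of coordinate $J$ in $[-1,1]$ that give a point of $\mathcal G'$, and average. With $\bar\theta$ uniform on the cube, we get
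\begin{equation}\label{eq:hell}
\E\big[\one_{\mathcal G}\,\mathsf h^2(\Pi_{\theta,\theta},\Pi_{\theta',\theta'})\big]\le\frac1{4m}\E\big[\one_{\mathcal G'}(\bar\theta)\operatorname{tr}I(\bar\theta)\big]\le\frac{3n\tau c}{4m^2}.
\end{equation}

\emph{From null to planted.} Each transcript corresponds to a rectangle of inputs, and the parties' labels are independent. So $\Pi_{\theta,\theta'}(t)=p_\theta(t)q_{\theta'}(t)$ for nonnegative functions $p$ and $q$. Multiply the inequality $p_\theta+p_{\theta'}\ge2\sqrt{p_\theta p_{\theta'}}$ by $\sqrt{q_\theta q_{\theta'}}$ and sum over $t$. This gives the Pythagorean property of~\cite{baryossef},
\[
\mathsf h^2(\Pi_{\theta,\theta},\Pi_{\theta,\theta'})+\mathsf h^2(\Pi_{\theta',\theta},\Pi_{\theta',\theta'})\le2\,\mathsf h^2(\Pi_{\theta,\theta},\Pi_{\theta',\theta'}).
\]
Total variation distance is at most $\sqrt2\,\mathsf h$. So~\eqref{eq:hell} implies
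\[
\E\big[\one_{\mathcal G}\,\mathrm{TV}(\Pi_{\theta,\theta},\Pi_{\theta,\theta'})\big]\le\sqrt{3n\tau c/m^2}\le0.1 .
\]
The event $\mathcal E$ depends only on $J$, the transcript and the coins. Its probabilities in the planted and null instances therefore differ by at most $0.1+o(1)$, which is a contradiction. Hence
\[
c>\frac{m^2}{300n\tau}=\Omega\Big(\frac{\kappa^{4d/(d+1)}}{n\tau\ln^2\kappa}\Big).
\]
Together with $c=\Omega(\kappa/\ln\kappa)$, this is the stated bound. \hfill\IEEEQED

\end{document}
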